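# Learning Fixed-Depth Gaussianization Flows in Polynomial Time: Peaked Kernels with Contractive or Smoothed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussianization flow alternates linear maps with coordinatewise kernel layers. We give an algorithm that recovers every layer of such a flow from unlabeled samples, at any fixed depth, in time polynomial in the dimension and the inverse accuracy. We assume well-conditioned weights, bounded means, and one anchor point per coordinate. The kernel must be known, symmetric and peaked, meaning that its activation is bi-Lipschitz and has a jump in the second derivative.

The guarantee holds in two settings. If the weight rows have a known common norm and each layer contracts distances by a factor of two, it holds for every such flow, and in particular for arbitrary rotations. Without these two restrictions, and under a curvature condition on the kernel, it holds after an inverse-polynomial random perturbation of arbitrary parameters. The exponent of the running time depends on the depth, the kernel and the bounds on conditioning and means. The analytic logistic kernel is not covered.

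## 1 INTRODUCTION

Normalizing flows are designed so that likelihoods are easy to evaluate. Whether a flow can be *fitted* efficiently is a separate question, because the likelihood is not concave in the parameters.

Gaussianization flows (Meng et al., 2020) pose this question in a simple form. They unroll iterative Gaussianization (Chen and Gopinath, 2001; Laparra et al., 2011), which alternates rotations with transformations of single coordinates. Meng et al. prove that some sequence of layers Gaussianizes any sufficiently regular distribution in the limit. They also identify the choice of rotations as a main practical obstacle. Suppose that $L$ layers Gaussianize the data exactly. Can we find those layers?

Existing convergence results do not address this. The rates of Draxler et al. (2023) and Thurin et al. (2026), and the contraction bound of Chen and Liu (2025), concern Gaussian distributions and rotations that the algorithm draws at random. For $L=1$ the problem is independent component analysis (ICA), which has polynomial-time solutions (Frieze et al., 1996). For $L\ge2$ it is a form of nonlinear ICA. Identifiability is known for some deep models (Kivva et al., 2022), but it does not give an efficient algorithm.

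The closest algorithmic results cover sparse random deep networks (Arora et al., 2014), one-layer ReLU generators (Wu et al., 2019), and smoothed generators with one hidden layer of polynomial activations (Chen et al., 2023). In the other direction, ReLU generators with one hidden layer and polynomially large weights are already hard for statistical query algorithms (Chen et al., 2022). We know of no published polynomial-time guarantee for dense nonlinear generators of every fixed depth with adversarial or smoothed weights.

We prove both kinds of guarantee for well-conditioned flows with bounded means and a known peaked kernel. Theorem 1 covers every such flow whose layers are normalized and contractive. Its rotations may be sparse, patch-based, nearly the identity, or chosen to imitate one another. Theorem 2 drops normalization and contraction, in exchange for a curvature condition on the kernel and a small random perturbation of the parameters. In both cases we recover the weights, hence the latent variables, and the density in KL divergence.

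The algorithm uses a geometric feature of the density. Each neuron creases it along a hypersurface, and the creases of the first layer are hyperplanes. We show that creases cannot cancel and that their total strength in any direction is bounded independently of the dimension. A crease of the first layer can then be located coarsely from moments of constant order. Its position can be refined repeatedly, and each halving of the error requires only a constant number of guesses.

Several ingredients come from elsewhere. The distinction between flat and bent neuron boundaries is used to extract ReLU networks from chosen queries (Rolnick and Kording, 2020; Carlini et al., 2020). Singularities of a density are used for identifiability by Barin-Pacela et al. (2024). We borrow random tensor contractions from Ma et al. (2016), polynomial bounds under a Poincaré inequality from Kothari and Steinhardt (2017) and Li and Liu (2022), and dimension reduction by moment tensors from Diakonikolas et al. (2021). Our refinement step combines localization (Awasthi et al., 2017) with a problem resembling list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

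## 2 BACKGROUND

### 2.1 Density Estimation with Gaussianization Flows

Let $\Phi$ be the standard normal CDF and $F$ the CDF of a kernel. A kernel layer with one anchor point $\mu$ and bandwidth $h$ sends a coordinate $y$ to $\psi((y-\mu)/h)$, where $\psi=\Phi^{-1}\circ F$. We absorb anchors and bandwidths into the linear maps. A flow of depth $L$ on $\mathbb R^D$, $D\ge2$, is then

$$X_0=X,\qquad Y_k=A_kX_{k-1}+b_k,\qquad X_k=\psi(Y_k),\qquad X_L\sim\mathcal N(0,I),$$

with $\psi$ applied coordinatewise. In Meng et al. (2020), $A_k$ is a rotation followed by a diagonal scaling. We allow general invertible matrices.

We regard $X_k$ and $Y_k$ as functions of the data point. A *neuron* is an index $j=(k,i)$, and $Y_j$ is the $i$-th coordinate of $Y_k$. The density $p$ of $X$ satisfies

$$\log p=-\tfrac12|X_L|^2+\sum_j\log\psi'(Y_j)+\sum_k\log|\det A_k|-\tfrac D2\log 2\pi. \tag{1}$$

The learner knows $\psi$ and $L$, and sees only independent samples of $X$.

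### 2.2 Peaked Kernels and Regular Flows

**Definition 1.** The activation $\psi$ is *peaked* if:

- it is odd, $C^1$ on $\mathbb R$, and $C^3$ away from zero;
- $\psi'$ lies between two positive constants, and $\psi''$ and $\psi'''$ are bounded;
- $a:=-2\psi''(0+)/\psi'(0)>0$.

It is *curved* if, for some $c,C>0$, we have $|(\log\psi')''(y)|\ge c(1+|y|)^{-C}$ for all $y\ne0$.

The kernel density of a peaked activation has a corner at its center, as the Laplace density does. The function $\psi(y)=y+y/(1+|y|)$ is both peaked and curved.

**Definition 2.** A flow is *$B$-regular* if all singular values of all $A_k$ lie in $[1/B,B]$, and every coordinate of $X,Y_1,\dots,Y_L$ has mean in $[-B,B]$.

The condition on means keeps the anchors near the data. By symmetry it holds automatically when all biases vanish.

Because $\psi$ is odd, neurons can be permuted and negated without changing $p$. We say that an estimate *recovers the flow to accuracy $\varepsilon$* if $D_{\rm KL}(p\,\|\,\hat p)\le\varepsilon$ and

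$$\|\hat A_k-\Pi_kA_k\Pi_{k-1}^\top\|_F+|\hat b_k-\Pi_kb_k|\le\varepsilon\qquad(1\le k\le L)$$

for some signed permutation matrices $\Pi_k$, with $\Pi_0=I$.

## 3 METHOD

We recover the first layer, apply it to the data, and repeat. There are two challenges:

- The coordinates of $Y_1$ are dependent, and deeper layers create non-Gaussian directions of their own. The usual guarantees for ICA therefore do not apply.
- Errors propagate, so the first layer must be found to high precision while all other layers are still unknown.

Constants $c,C$ depend only on the quantities fixed in the theorems, and never on $D$. Running times count arithmetic operations and evaluations of $\psi$. While recovering a layer, we subtract an estimate of the mean of its input, so that $|\mathbb EX|\le1$.

### 3.1 Creases of the Density

The *crease* of neuron $j$ is the set $\{Y_j=0\}$. For a unit vector $w$, define a positive measure on it by

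$$\int g\,d\nu_{w,j}=\int_{w^\perp}\ \sum_{x\in y+\mathbb Rw:\ Y_j(x)=0}g(x)\,|\partial_wY_j(x)|\,p(x)\ dy,$$

and let $\nu_w=\sum_j\nu_{w,j}$. We prove in Lemma 3 that, as distributions,

$$\partial_w^2p=G_w\,p-a\,\nu_w,\qquad \mathbb E\,G_w(X)^2\le C. \tag{2}$$

All creases enter with the same sign. The first term has little mass in a thin slab, so samples reveal the crease measure inside that slab.

Write the neurons of the first layer as $Y_{1,i}=n_i(w_i\cdot x-t_i)$, where $|w_i|=1$. Then $n_i\in[1/B,B]$ and $|t_i|\le C$. The distance between two pairs $(w,t)$ and $(w',t')$ is $|w-w'|+|t-t'|$.

### 3.2 Building a List of Hyperplanes

We first contract cumulant tensors with Gaussian tensors. Some eigenvector of the resulting matrices has constant correlation with $w_i$. We then enlarge this vector to a subspace of constant dimension that nearly contains $w_i$. A net of the subspace gives a coarse estimate.

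Next, suppose that $(w,t)$ is within a small distance $\eta$ of $(w_i,t_i)$, and put

$$S=(w\cdot x-t)/\eta .$$

Dividing $(w_i,t_i)$ by $w\cdot w_i\ge1-\eta^2/2$ gives a pair $(w-\eta v,\ t+\eta\omega)$. The crease is therefore

$$\{S=v\cdot x+\omega\},\qquad v\perp w,\quad |v|\le2,\quad|\omega|\le2. \tag{3}$$

Finding $v$ is a regression problem under $\nu_w$, in which the other creases act as outliers. We show that $v$ is again close to a computable subspace of constant dimension. One of a constant number of guesses thus halves the error.

**Proposition 1.** *Fix a peaked $\psi$, $L$ and $B$. For every $B$-regular flow and all $\eta,\delta\in(0,1/2]$, one can compute in time $(D/\eta\delta)^{O(1)}$ a list that, with probability at least $1-\delta$, contains a pair within $\eta$ of each $(w_i,t_i)$.*

### 3.3 Selecting the First Layer

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. We compute the list to accuracy $\eta^2$ and give each candidate the score

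$$\Gamma(w,t)=-\frac{\int\chi}{a\eta}\cdot\frac{\mathbb E\chi''(S)}{\mathbb E\chi(S)}. \tag{4}$$

This measures the strength of the creases in the slab $|S|\le1$. An accurate candidate for neuron $i$ scores at least about $n_i$.

A deeper crease can also be flat: for example, $\psi(x_1)-\psi(x_2)$ vanishes on a hyperplane. If the layers contract, such creases have a smaller total score than a crease of the first layer. If the parameters are perturbed, deeper creases bend and their contribution becomes negligible. In both cases a threshold on $\Gamma$ selects the first layer.

### 3.4 Contractive and Smoothed Flows are Learnable in Polynomial Time

Below, $\varepsilon,\delta,\rho\in(0,1/2]$ are inputs to the algorithm. All proofs are in Appendix A.

**Theorem 1.** *Fix a peaked $\psi$, a depth $L$, and constants $B$ and $h$. There is a randomized algorithm, using $(D/\varepsilon\delta)^{O(1)}$ time and samples, with the following guarantee. Consider any $B$-regular flow in which all rows of all $A_k$ have norm $1/h$ and*

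$$\|A_k\|_{\rm op}\,\sup\psi'\le\tfrac12\qquad(1\le k\le L).$$

*The algorithm recovers this flow to accuracy $\varepsilon$ with probability at least $1-\delta$.*

In particular, take zero biases and a bandwidth $h\ge2\sup\psi'$. The theorem then applies to $A_k=R_k/h$ for **every** sequence of orthogonal matrices $R_1,\dots,R_L$.

**Theorem 2.** *Fix a peaked and curved $\psi$, a depth $L$, and a constant $B$. There is a randomized algorithm, using $(D/\varepsilon\delta\rho)^{O(1)}$ time and samples, with the following guarantee. Start from arbitrary parameters, add independent $\mathcal N(0,\rho^2)$ noise to every entry of every $A_k$ and $b_k$, and draw samples from the resulting flow. The probability that this flow is $B$-regular and the algorithm fails to recover it to accuracy $\varepsilon$ is at most $\delta$.*

Suppose that the starting flow is $(B/2)$-regular and $\rho\le c\sqrt\delta/D^2$. A small parameter change $\Delta$ moves the means by at most $C\sqrt D\,|\Delta|$. By Markov's inequality, the perturbed flow is then $B$-regular with probability at least $1-\delta$.

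## 4 CONCLUSION

Regular Gaussianization flows of fixed depth with a known peaked kernel can be recovered from samples in polynomial time. This holds in the worst case for normalized contractive layers. For curved kernels it also holds after a small perturbation of general layers.

These are complexity results, not a practical training procedure. Some constants come from compactness arguments, and the exponents may be very large. The proof also needs the corner of the kernel. It leaves open the logistic mixtures of Meng et al. (2020), depth growing with the dimension, and worst-case layers without contraction.

## A PROOFS

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_q$ for $L^q(p)$ norms. Throughout, $\psi$ is peaked. The following facts hold for every regular flow.

- Each map $X\mapsto X_k$ is $C$-bi-Lipschitz. Thus $X$ is a $C$-Lipschitz image of a standard Gaussian, and its centered projections on unit vectors are uniformly sub-Gaussian.
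- The Gaussian $L^q$ Poincaré inequality (Pisier, 1986) gives $\|g-\mathbb Eg\|_q\le C_q\|\,|\nabla g|\,\|_q$ for $q\ge2$.
- Each $X_k$ is the data vector of a $C$-regular flow of depth $L-k$. All biases have norm at most $C\sqrt D$.
- By (1), on $|x|\le R$ with $R\ge\sqrt D$, the function $\log p$ is $CR$-Lipschitz in $x$. It is $CR^2$-Lipschitz in the parameters, in a neighborhood of constant radius.

The algorithm uses the data only through *queries*. At scale $\eta$, a query estimates $\mathbb Eg(X)$ to an accuracy polynomial in $\eta/D$, where $|g|+|\nabla g|\le(D/\eta)^C(1+|x|)^C$. We implement queries in Section A.6. In Sections A.1–A.4 we assume $|\mathbb EX|\le1$.

### A.1 Creases Have Bounded Total Mass

Fix a unit vector $w$, and put $U_k=\partial_wY_k$ and $V_k=\partial_wX_k$. Then $U_{k+1}=A_{k+1}V_k$, $\nabla U_1=0$, and almost everywhere

$$\nabla V_k=\operatorname{diag}(\psi''(Y_k)\odot U_k)\nabla Y_k+\operatorname{diag}(\psi'(Y_k))\nabla U_k,$$

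where $\odot$ is the entrywise product. The first diagonal matrix has Frobenius norm at most $C|U_k|$. By induction,

$$|U_k|+|V_k|+|\nabla U_k|+|\nabla V_k|\le C. \tag{5}$$

**Lemma 1.** *The score $s_w=\partial_w\log p$ satisfies $\mathbb Ee^{c|s_w|}\le C$. For bounded Lipschitz $g$,*

$$\mathbb E[g^2s_w^2]\le C\,\mathbb E[g^2+|\nabla g|^2].$$

*Proof.* View $V=V_L$ as a vector field in the Gaussian variable $z=X_L$, and write $\mathcal DV=z\cdot V-\operatorname{div}V$. Integration by parts gives $\mathbb E\partial_wg=\mathbb E[g\,\mathcal DV]$, so $s_w=-\mathcal DV$.

By (5), the map $z\mapsto z+\lambda V(z)$ is a bi-Lipschitz bijection for $|\lambda|\le c$. Changing variables,

$$\mathbb E\big[e^{-\lambda z\cdot V-\lambda^2|V|^2/2}\det(I+\lambda\nabla V)\big]=1.$$

For $|M|\le1/2$ we have $\log\det(I+M)\ge\operatorname{tr}M-|M|^2$. Hence $\mathbb Ee^{-\lambda\mathcal DV}\le C$ for both signs of $\lambda$.

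For the second claim, write $g\,\mathcal DV=\mathcal D(gV)+V\cdot\nabla_zg$. Apply (5) and the Gaussian divergence inequality $\mathbb E(\mathcal DW)^2\le\mathbb E|W|^2+\mathbb E|\nabla W|^2$ (Nualart, 2006, Section 1.3). ∎

**Lemma 2.** *Every orthogonal projection of $X$ onto one or two dimensions has density at most $C$. The density $f_w$ of $w\cdot X$ satisfies $|f_w(t)-f_w(t')|\le C|t-t'|^{1/2}$. For each $t_0$, it is at least $c(t_0)>0$ on $[-t_0,t_0]$.*

*Proof.* We have

$$f_w(t)=\mathbb E[s_w1_{w\cdot X\le t}]=-\mathbb E[s_w1_{w\cdot X>t}].$$

This gives $f_w\le C$, and then the Hölder bound by Cauchy–Schwarz.

The score of a two-dimensional marginal density $f$ is a conditional expectation of two directional scores. By Lemma 1, $f^{1/3}$ has bounded $W^{1,3}(\mathbb R^2)$ norm. Morrey's inequality bounds $f$.

Let $m(t)$ be the smaller of the two tail probabilities of $w\cdot X$ at $t$. The displayed formula and the exponential moment in Lemma 1 give $|m'|\le Cm\log(1/m)$. Thus $\log\log(1/m)$ is $C$-Lipschitz. The median is bounded, so $m$ is bounded below on $[-t_0,t_0]$. Finally, Gaussian isoperimetry (Ledoux, 2001) gives $f_w(t)\ge c\,\Phi'(\Phi^{-1}(m(t)))$, since $w\cdot X$ is a Lipschitz function of a Gaussian. ∎

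The upper bounds in Lemmas 1 and 2 use only the conditioning of the weights.

**Lemma 3.** *Identity (2) holds. If $g\ge0$ is constant along lines parallel to $w$, then*

$$\int g\,d\nu_w\le C\|g\|_2. \tag{6}$$

*Moreover, $|\mathbb Ee^{\mathrm i\lambda w\cdot X}|\le C/\lambda^2$.*

*Proof.* Creases are null sets, so almost every line parallel to $w$ meets them in a null set. On such a line, $Y=Y_j$ has a Lipschitz derivative, and we claim that

$$|Y|''=\operatorname{sign}(Y)Y''+2\sum_{s:\,Y(s)=0}|Y'(s)|\,\delta_s .$$

Indeed, $|Y|$ is semiconvex, so $|Y|''$ is a measure. The formula is clear off the closed null set $\{Y=Y'=0\}$. An interval of radius $r$ around a point of that set has mass $O(r)$, because $|Y'|=O(r)$ on it. That set therefore carries no mass.

The function $\log\psi'(y)+a|y|/2$ has a Lipschitz derivative. By (1), we obtain (2) with $G_w=s_w^2+Q$, where $Q$ is the classical second derivative $\partial_w^2\log p$ off the creases.

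To bound $Q$, let $\ell_k$ be the log density of $X_k$. The chain rule gives

$$\nabla^2\ell_{k-1}[V_{k-1},V_{k-1}]=\nabla^2\ell_k[V_k,V_k]+\sum_i\big(\psi''(Y_{k,i})\,\partial_i\ell_k+(\log\psi')''(Y_{k,i})\big)U_{k,i}^2 .$$

Since $\nabla^2\ell_L=-I$, we get $|Q|\le C+C\sum_{k,i}|\partial_i\ell_k|\,U_{k,i}^2$. Apply Cauchy–Schwarz with $\sum_iU_{k,i}^2\le C$, then Lemma 1 to each $X_k$, and then (5):

$$\mathbb EQ^2\le C+C\sum_{k,i}\mathbb E[(\partial_i\ell_k)^2U_{k,i}^2]\le C+C\sum_k\mathbb E[|U_k|^2+|\nabla U_k|^2]\le C.$$

Together with Lemma 1, this gives $\|G_w\|_2\le C$.

On each line, $\partial_wp$ vanishes at infinity, so $\partial_w^2p$ has total integral zero. Hence $a\int g\,d\nu_w=\mathbb E[gG_w]$, which proves (6). In particular $\partial_w^2p$ has total variation at most $C$. Taking its Fourier transform proves the last claim. ∎

For a neuron of the first layer, the definition of $\nu_{w,j}$ gives

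$$\nu_{w,(1,i)}(\mathbb R^D)=n_i\,(w\cdot w_i)^2f_{w_i}(t_i). \tag{7}$$

By Lemma 2, this is at least $c$ whenever $|w\cdot w_i|\ge1/2$.

### A.2 A Small Subspace Captures the Dependence

Let $\xi$ be the orthogonal projection of $X$ onto a subspace $E$. Define its Appell tensors $P_k$ by

$$\frac{e^{u\cdot x}}{\mathbb Ee^{u\cdot\xi}}=\sum_{k\ge0}\frac{\langle u^{\otimes k},P_k(x)\rangle}{k!}.$$

Their coefficients are polynomials in the moments of $\xi$. Let $\kappa_k$ be the $k$-th cumulant tensor of $X$. Square brackets denote contraction.

**Lemma 4.** *For a symmetric tensor $T$ of order $k$ and $q\ge2$, we have $\|\langle T,P_k(\xi)\rangle\|_q\le C_{k,q}|T|$. For $k\ge2$ and a unit vector $u$, we have $|\kappa_k[u]|\le C_k$.*

*Proof.* The first claim is trivial for $k=0$. For $k\ge1$, the polynomial $\langle T,P_k\rangle$ has mean zero, and its $i$-th partial derivative is $k\langle T[e_i],P_{k-1}\rangle$. By the Poincaré and Minkowski inequalities, its squared $L^q$ norm is at most

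$$C_qk^2\sum_i\|\langle T[e_i],P_{k-1}(\xi)\rangle\|_q^2.$$

Induction on $k$ proves the claim.

For $\xi=X$, differentiating the cumulant generating function gives $\langle\kappa_k[u],T\rangle=\mathbb E[(u\cdot X)\langle T,P_{k-1}(X)\rangle]$. Cauchy–Schwarz now proves the second claim. ∎

**Lemma 5.** *Let $\Lambda_0,\dots,\Lambda_r$ be linear functionals on the polynomials on $E$, with $|\Lambda_\alpha(g)|\le M\|g(\xi)\|_4$. Let $H_0\subset E$ have dimension at most one. There is a subspace $H\subset E$ of dimension at most $C(r,M)$ with the following property.*

*Every $v\in E$ with $|v|\le2$ has an orthogonal decomposition $v=v_1+v_2+v_3$ such that $v_1\in H$, $|v_3|\le1/r$, the vector $v_1$ is at least as long as the projection of $v$ onto $H_0$, and*

$$\Big|\Lambda_\alpha\big((v_1\cdot x)^\beta(v_2\cdot x)^\gamma\big)-\Lambda_\alpha\big((v_1\cdot x)^\beta\big)\,\mathbb E(v_2\cdot\xi)^\gamma\Big|\le\frac1r\qquad(0\le\alpha,\beta,\gamma\le r). \tag{8}$$

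*For fixed $r$ and $M$, one can compute $H$ in polynomial time from inverse-polynomially accurate moments of $\xi$ and values of the $\Lambda_\alpha$, in degrees at most $2r$.*

*Proof.* We construct $H_0\subset H_1\subset\dots\subset H_{4r^2}=H$. Given $H_n$, let $m$ range over the monomials of degree at most $r$ in orthonormal coordinates on $H_n$. For each $m$, each $\alpha$, and $1\le k\le r$, form the tensor $T=\Lambda_\alpha(mP_k)$. By Lemma 4,

$$|T|^2=\Lambda_\alpha(m\langle T,P_k\rangle)\le M\|m\|_8\,C_r|T|,$$

so $|T|\le C(r,M)$.

Estimate $T$ within $\zeta$ in Frobenius norm, and flatten the estimate into a matrix whose rows correspond to the first index. Add to $H_n$ all left singular vectors with singular value at least $\zeta$. There are at most $C(r,M)/\zeta^2$ of them per tensor. Call the resulting space $H_{n+1}$. For $u\perp H_{n+1}$,

$$|\Lambda_\alpha(m\langle u^{\otimes k},P_k\rangle)|\le2\zeta|u|^k.$$

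The definition of $P_k$ also gives

$$(u\cdot x)^\gamma-\mathbb E(u\cdot\xi)^\gamma=\sum_{k=1}^\gamma\binom\gamma k\,\mathbb E(u\cdot\xi)^{\gamma-k}\,\langle u^{\otimes k},P_k(x)\rangle .$$

Choose $\zeta$ small in terms of $r$ and $\dim H_n$. Then (8) holds for all $v_1\in H_n$ and $v_2\perp H_{n+1}$ of norm at most two.

Given $v$, its projections onto the $4r^2$ spaces $H_{n+1}\cap H_n^\perp$ are orthogonal. One of them has norm at most $1/r$, and we take it as $v_3$. For that $n$, let $v_1$ and $v_2$ be the projections of $v$ onto $H_n$ and $H_{n+1}^\perp$. ∎

### A.3 The List Contains the First Layer

The next two proofs use sequences of flows whose dimensions may vary. Only measures on $\mathbb R$, $\mathbb R^2$ or $\mathbb R^3$ pass to the limit. They have bounded mass and uniformly sub-Gaussian tails. A subsequence therefore converges weakly and in all moments, and the limit is determined by its moments.

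**Lemma 6.** *Proposition 1 holds for each fixed accuracy $\eta_0>0$, with an exponent that may depend on $\eta_0$.*

*Proof.* **Step 1: the corner survives limits.** Let $\phi$ be the characteristic function of $w_i\cdot X$. Test (2), with $w=w_i$, against $\exp(-(w_i\cdot x-t_i)^2/2\eta^2)$. The term containing $G_w$ is $O(\eta^{1/2})$ by Lemma 2. The other term has magnitude at least $c$, by (7) and the positivity of $\nu_w$. Fourier inversion gives

$$\eta\int e^{-\eta^2\lambda^2/2}\lambda^2|\phi(\lambda)|\,d\lambda\ge c\qquad(0<\eta\le c).$$

Since $\lambda^2|\phi|\le C$, this inequality passes to weak limits. Letting $\eta\to0$ shows:

> $(*)$ No weak limit of the laws of $w_i\cdot X$ has a characteristic function that is $o(\lambda^{-2})$ at infinity.

Such limits have bounded densities, so $(*)$ shows that none is Gaussian. By compactness, there are $r_0$ and $c_0>0$ such that every $w_i$ satisfies $|\kappa_k[w_i^{\otimes k}]|\ge c_0$ for some $3\le k\le r_0$.

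**Step 2: a correlated vector.** For this $k$, let $M_i=\kappa_k[w_i^{\otimes(k-2)}]$. Then $|w_i^\top M_iw_i|\ge c_0$, and $|M_i|\le C$ by Lemma 4.

Let $\mathbf g$ be a tensor of order $k-2$ with independent standard normal entries. The matrix $\kappa_k[\mathbf g]$ is a Gaussian series $\sum_\alpha g_\alpha K_\alpha$ of symmetric matrices, with

$$\Big\|\sum_\alpha K_\alpha^2\Big\|_{\rm op}=\sup_{|u|=1}|\kappa_k[u]|^2\le C.$$

The expected operator norm of such a series is at most $(2\|\sum K_\alpha^2\|_{\rm op}\log 2D)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). So for $R=C\sqrt{\log D}$, the symmetric set

$$\mathcal C=\{T:\|\kappa_k[T]\|_{\rm op}\le c_0R/8\}$$

has Gaussian measure at least $1/2$. Translating a symmetric set by a vector of length $R$ multiplies its Gaussian measure by at least $e^{-R^2/2}$. Apply this with the vector $Rw_i^{\otimes(k-2)}$. With probability at least $D^{-C}$,

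$$\|\kappa_k[\mathbf g]/R-M_i\|_{\rm op}\le c_0/8.$$

On this event, $\kappa_k[\mathbf g]/R$ has bounded norm and at most $C$ eigenvalues of modulus at least $c_0/4$. Its quadratic form at $w_i$ has modulus at least $7c_0/8$. Hence one of its unit eigenvectors $u$ satisfies $|u\cdot w_i|\ge c_1$, for a constant $c_1>0$.

Repeat the experiment $D^C\log(D/\delta)$ times for each $3\le k\le r_0$, and keep all eigenvectors. With probability at least $1-\delta$, this produces such a $u$ for every $i$. The argument tolerates inverse-polynomial errors in the cumulants.

**Step 3: a subspace.** For each $u$, apply Lemma 5 with $\xi=X$, $H_0=\mathbb Ru$, and every $\Lambda_\alpha$ equal to expectation. If $|u\cdot w_i|\ge c_1$, the decomposition of $v=w_i$ has $|v_1|\ge c_1$.

We claim that $|v_2|\le\eta_0/10$ once $r$ is a large enough constant. Otherwise take counterexamples with $r\to\infty$. By (8), a subsequence of $(v_1\cdot X,v_2\cdot X)$ converges to an independent pair, while $v_3\cdot X\to0$. Both $|v_1|$ and $|v_2|$ are bounded below, so by Lemma 3 both limiting characteristic functions are $O(\lambda^{-2})$. Their product is $O(\lambda^{-4})$, contradicting $(*)$.

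Thus $w_i$ is within $\eta_0/5$ of $H$ for large $r$. Output a sufficiently fine net of the unit sphere of $H$, combined with a net of the bounded range of $t_i$. ∎

**Lemma 7.** *There are constants $\eta_0>0$ and $C$ such that the following holds for $\eta\le\eta_0$. From any pair $(w,t)$ one can compute at most $C$ new pairs in time $(D/\eta)^{O(1)}$. If $(w,t)$ is within $\eta$ of $(w_i,t_i)$, then one new pair is within $\eta/2$ of it.*

*Proof.* Suppose first that $(w,t)$ is within $\eta$ of $(w_i,t_i)$, and write the crease as in (3). By (7) it has $\nu_w$-mass at least $c$. By (6), the set $\{|v\cdot x+\omega|>R\}$ has mass at most $Ce^{-cR^2}$. Fix a large constant $R$ and a smooth compactly supported $\theta:\mathbb R\to[0,1]$ equal to one on $[-R,R]$. Then

$$\int_{\{S=v\cdot x+\omega\}}\theta(S)\,d\nu_w\ge c. \tag{9}$$

Now let $(w,t)$ be arbitrary. Let $\xi$ be the projection of $X$ onto $E=w^\perp$, and put $\theta_\alpha(s)=s^\alpha\theta(s)$. Define

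$$\Lambda_\alpha(g)=-\frac1{a\eta^2}\,\mathbb E[\theta_\alpha''(S)\,g(\xi)].$$

These values can be obtained by queries. By (2), Hölder's inequality and Lemma 2,

$$\Big|\Lambda_\alpha(g)-\int\theta_\alpha(S)\,g\,d\nu_w\Big|\le C_\alpha\eta^{1/4}\|g\|_4. \tag{10}$$

Together with (6), this gives $|\Lambda_\alpha(g)|\le C_\alpha\|g\|_4$, uniformly in $w$, $t$ and $\eta$. Lemma 5 with $H_0=\{0\}$ therefore yields a subspace $H$ whose dimension is bounded independently of $D$ and $\eta$.

Return to the case of (3), and decompose $v$ by Lemma 5. We claim that there are constants $r\ge40$ and $\eta_0$ that force $|v_2|\le1/40$. Otherwise take counterexamples with $r\to\infty$ and $\eta\to0$. Push $\theta(S)\nu_w$ forward under

$$x\mapsto(S,\ v_1\cdot x,\ v_2\cdot x).$$

By (6), these measures have bounded mass and uniformly sub-Gaussian tails. Along a subsequence they converge to a measure $\pi$ in the variables $(s,y_1,y_2)$, the offsets converge to some $\omega_\infty$, and the laws of $v_2\cdot X$ converge to some $\mu$. Since $|v_2|>1/40$, Lemma 2 shows that $\mu$ has a bounded density.

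By (8) and (10), the moments of $\pi$ are those of $\pi'\otimes\mu$, where $\pi'$ is the marginal of $\pi$ in $(s,y_1)$. Hence $\pi=\pi'\otimes\mu$. In particular, $\pi$ gives zero mass to the plane $s-y_1-y_2=\omega_\infty$.

On the crease, however, $S-v_1\cdot x-v_2\cdot x-\omega=v_3\cdot x$. By (6), $\nu_w(|v_3\cdot x|>\zeta)\to0$ for each $\zeta>0$. By (9), the closed $2\zeta$-neighborhood of the plane has $\pi$-mass at least $c$. Letting $\zeta\to0$ gives a contradiction.

So $v$ is within $1/20$ of $H$. Let $\hat v$ range over a $1/20$-net of the ball of radius two in $H$, and $\hat\omega$ over a $1/20$-net of $[-2,2]$. Output the pairs $(w-\eta\hat v,\ t+\eta\hat\omega)$, rescaled so that their first components are unit vectors. One of them is within $3\eta/20+C\eta^2\le\eta/2$ of $(w_i,t_i)$. ∎

*Proof of Proposition 1.* Apply Lemma 6 with the constant $\eta_0$ of Lemma 7. Then apply Lemma 7 to every pair in the list, at scales $\eta_0,\eta_0/2,\dots$. There are $O(\log(1/\eta))$ rounds, and each multiplies the size of the list by at most a constant. ∎

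The changes in $t$ form a geometric series, so all listed pairs have $|t|\le C$.

### A.4 The Score Measures the Creases in a Slab

Fix $(w,t)$ with $|t|\le C$, and let $\eta\le c$. The slab $\{|S|\le1\}$ is a union of segments of length $2\eta$ parallel to $w$. Let $\mathcal S_j$ be the union of those segments that meet the crease of $j$, and put

$$q_j=\Pr(X\in\mathcal S_j\mid |S|\le1).$$

We have $|Y_j|\le C\eta$ on $\mathcal S_j$. By Lemma 2, the slab has probability $2\eta(f_w(t)+O(\eta^{1/2}))$, and $f_w(t)\ge c$.

**Lemma 8.**

1. *$\Gamma(w,t)\le\sum_j\operatorname{Lip}(Y_j)\,q_j+CD\eta^{1/2}$.*
2. *The sum of $q_j$ over any one layer is at most $1+CD^2\eta$.*
3. *If $(w,t)$ is at distance at least $\eta^{1/4}$ from both $\pm(w_i,t_i)$, then $q_{(1,i)}\le C\eta^{1/2}$.*
4. *If $(w,t)$ is within $\eta^2$ of $(w_i,t_i)$, then $\Gamma(w,t)\ge n_i-C\eta^{1/2}$.*

*Proof.* By (2) and Lemma 2,

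$$\Gamma(w,t)=\frac1{f_w(t)}\int\chi(S)\,d\nu_w+O(\eta^{1/2}). \tag{11}$$

*Part 1.* Between two zeros of $Y_j$ on a segment there is a zero of the $C$-Lipschitz function $\partial_wY_j$. So the sum of $|\partial_wY_j|$ over the zeros on a segment is at most $\operatorname{Lip}(Y_j)+C\eta$. The maximum of $p$ on a segment is at most its average plus the integral of $|\partial_wp|$. Integrating over segments gives

$$\nu_{w,j}(|S|\le1)\le(\operatorname{Lip}(Y_j)+C\eta)\Big(\frac{\Pr(X\in\mathcal S_j)}{2\eta}+\mathbb E[|s_w|1_{|S|\le1}]\Big).$$

The last expectation is $O(\eta^{1/2})$. Sum over $j$ and use (11).

*Part 2.* Two rows of $A_k$ span a parallelogram of area at least $c$. Lemma 2, applied to $X_{k-1}$, gives $\Pr(X\in\mathcal S_j\cap\mathcal S_{j'})\le C\eta^2$ for distinct neurons of layer $k$. Apply the inequality $n\le1+\binom n2$ to the number of sets $\mathcal S_j$ of that layer that contain $X$.

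*Part 3.* Choose the sign of $(w_i,t_i)$ so that $w\cdot w_i\ge0$. If $|w-w_i|\ge\eta^{1/2}$, the two-dimensional density bound gives $\Pr(X\in\mathcal S_{(1,i)})\le C\eta^{3/2}$. Otherwise $|t-t_i|\ge\eta^{1/4}-\eta^{1/2}$, and $X\in\mathcal S_{(1,i)}$ forces $|(w-w_i)\cdot X|\ge\eta^{1/4}/2$. This has probability at most $C\exp(-c\eta^{-1/2})$.

*Part 4.* Apply (3) at scale $\eta^2$. On the crease, $|S|\le\eta(|v\cdot x|+2)$. By (6), the part of the crease where $|S|>1/2$ has mass $O(\eta)$. By (7),

$$\int\chi(S)\,d\nu_w\ge n_if_{w_i}(t_i)-C\eta.$$

It remains to compare the two densities. Put $S'=(w_i\cdot x-t_i)/\eta$. Then $\|S-S'\|_2\le C\eta$, and $\chi(S)-\chi(S')$ vanishes outside a set of probability $O(\eta)$. Hence $|\mathbb E\chi(S)-\mathbb E\chi(S')|\le C\eta^{3/2}$. The Hölder bound of Lemma 2 gives $|f_w(t)-f_{w_i}(t_i)|\le C\eta^{1/2}$, and (11) finishes the proof. ∎

### A.5 Perturbation Bends the Deeper Creases

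**Lemma 9.** *In the setting of Theorem 2 there is a constant $C_1\ge10$ with the following property. Let $N\ge\max(D,1/\rho)$ exceed a sufficiently large constant, and put $\eta=N^{-C_1}$. Outside a set of perturbations of probability $C/N$, if the perturbed flow is $B$-regular, then*

$$\Pr\big(|w\cdot X-t|\le\eta,\ |Y_j|\le N\eta\big)\le\eta/N^2 \tag{12}$$

*for every unit $w$, every $t$, and every neuron $j$ outside the first layer.*

*Proof.* We show that a violation of (12) produces many collinear triples near the crease of $j$, and that such triples are rare on average. Put $\zeta=N^{-K}$, $\tau=\zeta^5$ and $\eta=\zeta^{17}$, where $K$ is a large constant. Exponents denoted by $C$ below do not depend on $K$.

**A reference density.** Split the perturbation into two independent Gaussian parts. The second part $\Delta$ has entries of standard deviation $\rho'=N^{-5}$. Condition on the first part, and let $p_0$ be the density of the flow it defines.

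With probability at least $1-C/N^2$ we have $|\Delta|\le N^{-3}$. Only outcomes in which this holds and the final flow is $B$-regular matter. So we may assume that the reference flow has singular values in $[1/2B,2B]$ and biases of norm at most $C\sqrt D$. On $|x|\le N+1$, replacing $p$ by $p_0$, or moving $x$ by at most $\tau$, then changes the density by a factor of at most two.

Draw independently a point $x\sim p_0$, a uniform unit vector $u$, and three uniform points of $[0,\tau]$, ordered as $\sigma_1<\sigma_2<\sigma_3$. Let $\mathcal T_j$ be the probability, for given $\Delta$, that

$$|x|\le N+1\quad\text{and}\quad|Y_j(x+\sigma_mu)|\le N\eta\ \text{ for }m=1,2,3.$$

This quantity does not involve $w$ or $t$.

**A violation makes $\mathcal T_j$ large.** Suppose that (12) fails for some $(w,t)$. Let $\mathcal E$ be the event in (12), intersected with $\{|x|\le N\}$. Since $\Pr(|X|>N)\le e^{-cN^2}$, the set $\mathcal E$ has $p$-measure at least $\eta/2N^2$.

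Fix $u$ with $|w\cdot u|\le\eta/\tau$, and let $g(x)$ be the fraction of $\sigma\in[0,\tau]$ for which $x+\sigma u\in\mathcal E$. Then $\mathbb E_{p_0}g\ge c\eta/N^2$. Also, $g$ is supported in $\{|w\cdot x-t|\le2\eta\}$, which has $p_0$-measure at most $C\eta$. Hölder's inequality gives $\mathbb E_{p_0}g^3\ge c\eta/N^6$. Such directions $u$ have probability at least $c\eta/\tau$, so

$$\mathcal T_j\ge cN^{-6}\eta^2/\tau. \tag{13}$$

**On average $\mathcal T_j$ is small.** Let $j$ belong to layer $l+1$. Fix $x$ with $|x|\le N+1$, and restrict to the event that the part of $\Delta$ in the first $l$ layers has norm at most $N^{-3}$. Put $\gamma(\sigma)=X_l(x+\sigma u)$. Let $d$ be the distance from $\gamma(\sigma_2)$ to the line through $\gamma(\sigma_1)$ and $\gamma(\sigma_3)$.

The three values of $Y_j$ are affine functions of the row and bias of neuron $j$. Integrate over the noise in the bias, and then over two orthogonal components of the noise in the row. Since $|\gamma(\sigma_3)-\gamma(\sigma_1)|\ge c(\sigma_3-\sigma_1)$, all three values lie in $[-N\eta,N\eta]$ with probability at most

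$$\frac{N^C\eta^2}{\sigma_3-\sigma_1}\,\min\Big(1,\frac\eta d\Big). \tag{14}$$

To bound $d$, define the following quantities at $x$, for $i=1,2$:

$$y_i=\partial_uY_{l,i},\qquad z_i=\partial_u^2Y_{l,i},\qquad e_i=(\log\psi')'(Y_{l,i}).$$

Up to sign and a factor bounded below, the minor of $(\gamma'(0),\gamma''(0))$ in the first two coordinates is

$$J=(e_1y_1^2+z_1)y_2-(e_2y_2^2+z_2)y_1.$$

We exclude four events.

- One of the two gaps between the $\sigma_m$ is below $\zeta\tau$. The rescaled gaps have a bounded joint density, so the expectation of $\tau/(\sigma_3-\sigma_1)$ over this event is at most $C\sqrt\zeta$.
- Some neuron $j'$ of the first $l$ layers has $|Y_{j'}(x)|\le N\tau$. By the noise in the biases, this has probability at most $N^C\tau$.
- One of $|y_1|,|y_2|$ is below $\zeta$. Both gradients $\nabla Y_{l,i}$ have norm at least $c$, so this has probability at most $C\sqrt D\,\zeta$ over $u$.
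- The previous event does not occur, but $|J|\le\zeta^4$. Among the quantities in $J$, only $e_1$ depends on the bias of neuron $(l,1)$, and it must lie in an interval of length $2\zeta$. Because $\psi$ is curved, $(\log\psi')'$ is monotone on each half-line, with derivative of modulus at least $N^{-C}$ in the relevant range $|Y_{l,1}|\le CN$. So this event has probability at most $N^C\zeta$.

The last three events do not depend on the $\sigma_m$. Outside all four, $\gamma$ is $C^3$ on $[0,\tau]$, and its first three derivatives have norm at most $C$. Its first and second divided differences are $\gamma'(0)+O(\tau)$ and $\gamma''(0)/2+O(\tau)$. Computing the area of the triangle with vertices $\gamma(\sigma_m)$ gives

$$d\ge(\sigma_2-\sigma_1)(\sigma_3-\sigma_2)(c\zeta^4-C\tau)\ge c\zeta^{16}.$$

Thus $\eta/d\le C\zeta$. Averaging (14), we obtain

$$\mathbb E_\Delta\big[\mathcal T_j\,1_{|\Delta|\le N^{-3}}\big]\le N^C\sqrt\zeta\ \eta^2/\tau .$$

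By (13) and Markov's inequality, the probability that neuron $j$ violates (12) in a relevant outcome is at most $N^C\sqrt\zeta$. Choose $K$ so that this is at most $N^{-2}$, set $C_1=17K$, and sum over the neurons. ∎

### A.6 Contractive and Smoothed Flows are Learnable in Polynomial Time

*Proof of Theorems 1 and 2.* For Theorem 1, put $\rho=1$ and $C_1=10$ in what follows.

**One layer.** Let $N\ge\max(D,1/\rho)$ exceed a large constant, and let $\eta=N^{-C_1}$. Compute the list of Proposition 1 to accuracy $\eta^2$, with failure probability $1/N$. Estimate each score (4) within $1/N$. Call a candidate *far* if it is at distance at least $\eta^{1/4}$ from every $\pm(w_i,t_i)$.

In Theorem 1, a neuron of layer $k$ has $\operatorname{Lip}(Y_j)\le2^{1-k}/h$. By parts 1–3 of Lemma 8, a far candidate has estimated score at most

$$\frac1h\sum_{k=2}^L2^{1-k}+\frac CN=\frac{1-2^{1-L}}h+\frac CN .$$

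By part 4, each $i$ has a candidate with estimated score at least $1/h-C/N$. Keep the candidates that score at least $(1-2^{-L})/h$.

In Theorem 2, Lemma 9 gives $q_j\le C/N^2$ for all neurons outside the first layer, except with probability $C/N$. By Lemma 8, a far candidate then scores at most $C/N$. A candidate within $\eta^{1/4}$ of $\pm(w_i,t_i)$ scores at most $n_i+C/N$, and at least one of them scores at least $n_i-C/N$. Keep the candidates that score at least $1/2B$.

In both cases no far candidate is kept, and every neuron is represented. Distinct $w_i$ are separated by a constant, even up to sign. The kept candidates therefore form exactly $D$ clusters up to sign. Take the highest-scoring pair $(w,t)$ in each cluster, and output the neuron $\hat n(w\cdot x-t)$. Here $\hat n=1/h$ in Theorem 1, and $\hat n$ is the estimated score in Theorem 2.

After undoing the centering, this recovers the layer within $CD/N$, up to a signed permutation. It takes $N^C$ operations and queries, each to accuracy $N^{-C}$, and fails with probability at most $C/N$.

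**All layers.** The vector $X_{k-1}$ is the data vector of a $C$-regular flow whose first layer is $(A_k,b_k)$. Contraction and row norms are inherited by this flow, and Lemma 9 applies to it. Replacing $X_{k-1}$ by $\Pi_{k-1}X_{k-1}$ preserves regularity, contraction, row norms and (12). So the procedure above recovers layer $k$, with a parameter $N_k$, from queries about $\Pi_{k-1}X_{k-1}$.

Suppose that the earlier layers were recovered with parameters $N_1\ge\dots\ge N_{k-1}$. Passing a fresh sample through them gives $\hat X_{k-1}$ with

$$|\hat X_{k-1}-\Pi_{k-1}X_{k-1}|\le CD(\sqrt D+|X|)/N_{k-1}.$$

Query functions and their gradients are bounded by $N_k^C(1+|x|)^C$. Using $\hat X_{k-1}$ in place of $\Pi_{k-1}X_{k-1}$ therefore biases each query by at most $N_k^C/N_{k-1}$. This is below the required accuracy if $N_{k-1}$ is a large enough fixed power of $N_k$. Average over $N_k^{O(1)}$ fresh samples for each query. By Chebyshev's inequality, all queries for layer $k$ are then accurate, except with probability $1/N_k$.

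Choose $N_L=(D/\varepsilon\delta\rho)^C$ with $C$ large, and then choose $N_{L-1},\dots,N_1$ as above. Since $L$ is fixed, all of them are polynomial in $D/\varepsilon\delta\rho$. The total failure probability is at most $C/N_L\le\delta$, and every layer is recovered within $CD/N_L\le\varepsilon$.

Finally, the Lipschitz bound for $\log p$ in the parameters gives

$$D_{\rm KL}(p\,\|\,\hat p)\le\mathbb E|\log p-\log\hat p|\le\frac{CD}{N_L}\,\mathbb E(D+|X|^2)\le\frac{CD^2}{N_L}\le\varepsilon. \qquad ∎$$
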